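\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\gre}{\textsc{MaxMinGreedy}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\pmtn}{\mathit{pmtn}}

\title{Fair Single-Machine Scheduling in Near-Linear Time:\\
Non-Increasing Utilities, and Release Dates with Preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single machine is shared by $n$ agents. Each agent owns one job and has an
arbitrary non-increasing utility function of its completion time, which can only
be evaluated at chosen points. There are no precedence constraints. A schedule is
fair if it maximizes the minimum utility. Nicosia, Pacifici and Pferschy compute a
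fair schedule in $O(n^2)$ time, matching the classical bound of Lawler. Counting
evaluations and arithmetic operations at unit cost, we give a deterministic
$O(n\log^3 n)$ algorithm.

We then allow arbitrary release dates together with preemption, and compute an
exactly fair schedule in $O(n\log^4 n)$ expected time. For independent jobs this
improves the $O(n^2)$ bound of Baker, Lawler, Lenstra and Rinnooy Kan from 1983.
Neither running time depends on the magnitude of the data. Both algorithms rest on
a deterministic procedure that reaches a given target utility, whenever this is
possible, with $O(n\log n)$ evaluations. This number is optimal up to a constant
factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

When several agents share a machine, some of them have to wait, and a schedule
that is good on average may be very poor for one of them. A standard remedy is to
maximize the utility of the agent who is worst off. Since agents react to delay in
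different ways, it is desirable to assume nothing about their utilities except that
they do not increase with time.

This model was recently studied by \citet{npp}. Their central algorithmic result
(Section~4.2 of their paper) is that, for arbitrary non-increasing utilities,
algorithm \gre\ finds a fair schedule in $O(n^2)$ time. The algorithm fills the
schedule from the end, each time choosing the remaining job with the highest
utility. It is the utility version of the rule of \citet{lawler}, which
\citet{baker} extended to release dates with preemption, again in quadratic time.
Binary search on the objective value can be faster, but its running time depends
on the range of the utilities, and it needs the due dates implied by each target
value.

In this work we show that neither quadratic time nor such numerical dependence is
necessary. There are two obstacles. A job has exponentially many possible
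completion times, so we cannot afford to locate its implied due date among them.
Moreover, no data structure can speed up the greedy rule, since producing its
particular sequence takes $\Omega(n^2)$ evaluations.

Our results concern independent jobs and count one unit of time for each
evaluation or arithmetic operation.
\begin{itemize}[noitemsep]
\item Without release dates, a fair schedule can be computed deterministically in
$O(n\log^3 n)$ time (Theorem~\ref{th:main}).
\item With arbitrary release dates and preemption, a randomized algorithm that
never errs computes a fair schedule in $O(n\log^4 n)$ expected time
(Theorem~\ref{th:release}).
\item In both settings, a schedule reaching a given target utility can be found, or
shown not to exist, deterministically with $O(n\log n)$ evaluations
(Theorem~\ref{th:test}). This order of magnitude is optimal
(Observation~\ref{obs:lower}).
\item As a side result, the non-preemptive problem with release dates and identical
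processing times is solved in $O(n\log^2 n)$ time, if rounding to an integer is
also an elementary operation (Theorem~\ref{th:equal}).
\end{itemize}
Section~\ref{sec:problem} gives the definitions and the plan of the paper.

\section{Related literature}\label{sec:literature}

We first review algorithms for bottleneck objectives on one machine, and then the
search techniques on which we build.

With costs $f_j=-u_j$, max-min fairness is the classical objective $f_{\max}$.
\citet{lawler} solved $1|\mathit{prec}|f_{\max}$ in $O(n^2)$ time, and
\citet{baker} obtained the same bound for $1|r_j,\pmtn,\mathit{prec}|f_{\max}$;
see also \citet[Ch.~3]{elements}. We know of no published subquadratic bound in
terms of $n$ alone for general cost functions, even for independent jobs. Faster
methods exist for special functions. For maximum weighted tardiness and
independent jobs, \citet{hochbaum} gave an $O(n\log^2 n)$ algorithm and
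\citet{fields} an $O(n\log n)$ algorithm. We do not improve on these.

For release dates without preemption, \citet{npp} show that the fair problem is
strongly NP-hard even with linear utilities. They solve it in $O(n^2)$ time for
unit jobs with integer release dates, and in $O(n^3\log n\log(UB-LB))$ time for
identical processing times, where $UB$ and $LB$ bound the objective value.

Comparing hidden numbers only with chosen constants is the model of \citet{gao},
who find the extrema of $n$ numbers from a finite universe $\mathcal U$ with
$\Theta(n+\log|\mathcal U|)$ questions. Our Lemma~\ref{lem:split} likewise shares
one long search among many numbers, and its pairing step is borrowed from the
majority vote algorithm of \citet{boyer}. Bounding the length of a geometrically
decreasing sequence by means of subset sums is familiar from the analysis of
Newton's method by \citet{radzik}. The weighted median of row medians is a standard
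tool for sorted matrices \citep{johnson,frederickson}, and steering such a search
by a feasibility test is in the spirit of \citet{megiddo}. Finally, examining
subproblems in random order, and solving only those that improve the current
value, is the device underlying the technique of \citet{chan}.

\section{Problem statement}\label{sec:problem}

Each job $j\in J=\{1,\dots,n\}$ has a processing time $p_j>0$, a release date
$r_j$ and a non-increasing utility function $u_j:\mathbb R\to\mathbb R$. (A function
given only on the scheduling horizon is extended by constants.) Jobs are numbered
so that $r_1\le\dots\le r_n$. A \emph{fair} schedule maximizes
$u_{\min}=\min_j u_j(C_j)$, where $C_j$ is the completion time of $j$, and $u_F$
denotes the optimal value. Following \citet{npp}, we write $1|u_j|u_{\min}$ for the
problem without release dates. The preemptive problem with release dates is
$1|r_j,\pmtn,u_j|u_{\min}$.

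An arithmetic operation, a comparison and an evaluation of some $u_j(t)$ each take
unit time. Utility values are only compared with each other. We use neither
continuity nor inverse functions.

For $X\subseteq J$ let $p(X)=\sum_{j\in X}p_j$ and $X_{\ge k}=\{j\in X: j\ge k\}$.
The minimum makespan of $X$ is
\begin{equation}\label{eq:M}
M(X)=\max\{\,r_k+p(X_{\ge k}) : k\in J,\ k\le\max X\,\},
\qquad M(\emptyset)=-\infty .
\end{equation}
The maximum is attained at some $k\in X$, and $M$ is monotone under inclusion.

\subsection{Blocking sets and exact sequences}

An \emph{acceptance rule} tells, by one evaluation, whether a job \emph{accepts} or
\emph{rejects} a time $t$. A job that accepts $t$ must accept all earlier times. By
convention, every job accepts $-\infty$ and rejects $+\infty$. The rule
\emph{at level} $\lambda\in[-\infty,+\infty]$ lets $j$ accept a finite time $t$ if
$u_j(t)>\lambda$. We will also use rules of the form $u_j(t)\ge v$.

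Fix a rule. A non-empty set $X$ is \emph{blocking} if all its jobs reject $M(X)$. A
union of blocking sets is blocking. The union of all of them, which may be empty,
is called the \emph{core}.

Given a sequence of the jobs, let $T_j$ be the value of $M$ on the prefix ending
with $j$. Job $j$ is \emph{satisfied} if it accepts $T_j$. The sequence is
\emph{exact} if it has an empty or blocking prefix after which all jobs are
satisfied.

The \emph{priority schedule} of a sequence always runs the first job of the
sequence that is released and unfinished. It can be built with a heap in
$O(n\log n)$ time. If all release dates are equal, it has no preemptions and
$C_j=T_j$. The next lemma restates the arguments of \citet{lawler} and
\citet{baker}; a proof is included in the Appendix.

\begin{lemma}\label{lem:basic}
For every acceptance rule the following hold.
\begin{enumerate}[label=(\roman*),noitemsep]
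\item The priority schedule of a sequence has $C_j\le T_j$ for all $j$.
\item In any sequence, the last job of a blocking set is not satisfied. Hence, in an
exact sequence, the core is the prefix ending with the last unsatisfied job (and is
empty if there is none).
\item There is a preemptive schedule in which every job accepts its completion time
if and only if there is no blocking set, and this holds if and only if some
sequence satisfies all jobs.
\end{enumerate}
\end{lemma}

In particular, $u_F>\lambda$ if and only if no set is blocking at level $\lambda$.

\subsection{Summary of contributions}

Table~\ref{tab:results} lists our running times. Section~\ref{sec:test} treats a
fixed acceptance rule. Section~\ref{sec:fair} uses the resulting test to find fair
schedules, and Section~\ref{sec:lower} gives lower bounds.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
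Problem & Earlier bound (Section~\ref{sec:literature}) & This paper\\
\midrule
$1|u_j|u_{\min}$ & $O(n^2)$ & $O(n\log^3 n)$ (Thm.~\ref{th:main})\\
$1|r_j,\pmtn,u_j|u_{\min}$ & $O(n^2)$ & $O(n\log^4 n)$ expected (Thm.~\ref{th:release})\\
$1|p_j=p,r_j,u_j|u_{\min}$ & $O(n^3\log n\log(UB-LB))$ & $O(n\log^2 n)$, using rounding (Thm.~\ref{th:equal})\\
\bottomrule
\end{tabular}
\caption{Running times for independent jobs with non-increasing utilities.}
\label{tab:results}
\end{table}

\section{Testing a target utility}\label{sec:test}

Throughout this section the acceptance rule is fixed. Let $A(t)$ be the set of
jobs rejecting $t$, and let $F(t)=M(A(t))$. Both are non-decreasing in $t$. We call
$t$ \emph{safe} if $F(t')<t'$ for all $t'\ge t$. If $F(t')\ge t'$ for a finite $t'$,
then $A(t')$ is blocking.

The plan resembles Quicksort. We choose a time $t$, put $A(t)$ before the other
jobs, and recurse. The implied due dates may be so close together that we cannot
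find a time separating them. However, the jobs of $A(t)$ that accept $F(t)$ can go
to the end of $A(t)$ in any order. We show that this always permits a balanced
split.

\subsection{A probing procedure}

Procedure \Probe\ maintains a \emph{bracket} $l<h$, initially $l=-\infty$ and
$h=+\infty$. To \emph{probe} a time $t\in(l,h)$ means to receive one of two answers
from outside: ``accept'', which sets $l:=t$, or ``reject'', which sets $h:=t$.

The procedure examines the jobs one at a time, longest first. It keeps the total
length $R$ of the unexamined jobs, a set $Y$ that initially equals $J$, and a set of
\emph{open} indices. Initially all indices $1,\dots,n$ are open, except that only
index $1$ is open if all release dates are equal. Put $U_k=r_k+p(Y_{\ge k})$, and let
$U$ be the largest $U_k$ over the open indices.

The procedure stops as soon as no index is open or $U\le l$. Until then, each
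\emph{step} applies the first rule below whose condition holds.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $U-R\ge h$, close an open index $k$ with $U_k=U$.
\item If $U<h$, probe $U$.
\item If $U-R>l$, probe $U-R$.
\item If the longest unexamined job $i$ has $p_i<h-l$, probe $(l+h)/2$.
\item Otherwise, examine $i$: set $R:=R-p_i$, and delete $i$ from $Y$ if it accepts
$h$.
\end{enumerate}
When (a)--(c) do not apply, we have $U-R\le l<h\le U$. Thus
\begin{equation}\label{eq:width}
0<h-l\le R
\end{equation}
in (d) and (e), and an unexamined job exists.

\begin{lemma}\label{lem:probe}
Whatever the answers, \Probe\ stops after at most $8n$ steps. If the final $h$ is
safe, then the final bracket satisfies $F(h)\le l$.
\end{lemma}

\begin{proof}
There are at most $2n$ steps of types (a) and (e), and no step follows the closing
of the last open index. The other steps therefore form at most $2n$ stretches, in
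each of which $U$ and $R$ are constant. A probed time never returns to the interior
of the bracket. So each stretch has at most one step (b) and one step (c), giving
at most $4n$ such steps.

Let $w_1,\dots,w_b$ be the values of $h-l$ just before the steps (d). Each is at
most half its predecessor. At such a step all unexamined jobs are shorter than
$h-l$, so \eqref{eq:width} gives $w_a\le\sum_{j:\,p_j<w_a}p_j$. Hence
\[
b\le\sum_{a=1}^b\ \sum_{j:\,p_j<w_a}\frac{p_j}{w_a}
=\sum_{j\in J}\ \sum_{a:\,w_a>p_j}\frac{p_j}{w_a}\le 2n ,
\]
because each inner sum on the right is at most $1+\frac12+\frac14+\cdots$. This
proves the bound $8n$.

Now let $(l,h)$ be the final bracket, with $h$ safe. We may assume
$A(h)\ne\emptyset$. Choose an initially open index $k\le\max A(h)$ with
$F(h)=r_k+p(A(h)_{\ge k})$. Every job deleted from $Y$ accepted a time at least $h$,
so $A(h)\subseteq Y$. If $k$ is still open, then $F(h)\le U_k\le l$.

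Otherwise, consider the moment when $k$ was closed, and let $Z$ be the set of
examined jobs in $Y_{\ge k}$ at that moment. With the values of $U_k$ and $R$ at that
moment,
\[
r_k+p(Z)\ge U_k-R\ge h>F(h).
\]
So some $i\in Z$ is not in $A(h)$. Let $(l_i,h_i)$ be the bracket when $i$ was
examined. Then $h_i-l_i\le p_i$, and $i$ rejected $h_i\ge h$. Thus
$A(h)\cup\{i\}\subseteq A(h_i)$. Since $i\ge k$ and $h$ is safe,
\[
F(h)+p_i\le F(h_i)<h_i\le l_i+p_i\le l+p_i . \qedhere
\]
\end{proof}

Given the jobs sorted by length, \Probe\ is initialized in $O(n)$ time. With equal
release dates a step takes constant time. In general we store the $U_k$ in a segment
tree supporting addition to a prefix, removal of an entry and retrieval of the
maximum, each in $O(\log n)$ worst-case time. By recording all changes to memory,
we can undo steps within the same bounds.

\subsection{Finding a balanced split}

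We now let the jobs take turns in answering the probes.

\begin{lemma}\label{lem:split}
With $O(n)$ evaluations, $O(n)$ steps of \Probe\ and $O(n)$ further time, one can
find $t\in(-\infty,+\infty]$ such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item at least $n/8$ jobs reject $t$;
\item if $t$ is safe, at least $n/8$ jobs accept $t$ or accept $F(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a job \emph{fits} the bracket $(l,h)$ if it accepts $l$ and rejects $h$. We
maintain a partial run of \Probe\ and a stack of jobs, initially empty. The run
consists of one block of $16$ steps for each job on the stack, and each of these
jobs fits the bracket at the end of its block. We treat every job $x$ once, as
follows.

If $x$ does not fit the current bracket, then the stack is non-empty. Its top job
$y$ does fit, so one of the times $l,h$ is accepted by exactly one of $x,y$. We form
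the \emph{group} $\{x,y\}$ and call this time its \emph{mark}. We then pop $y$ and
undo its block.

If $x$ fits, we continue the run for up to $16$ steps, answering each probe as $x$
does. Then $x$ still fits. If the stopping condition has been reached, we form the
group $\{x\}$, with the final $h$ as its mark, and undo these steps. Otherwise we
push $x$.

By Lemma~\ref{lem:probe}, the stack never holds more than $8n/16=n/2$ jobs. So at
the end there are at least $n/4$ groups, and they are disjoint. Let $t$ be a median
of their marks, found by linear-time selection. At least $n/8$ marks are at most
$t$, and at least $n/8$ are at least $t$.

Every group contains a job that rejects its mark, which proves (i). For (ii),
consider a group with mark at least $t$. If it is a pair, one of its jobs accepts
the mark and hence $t$. If it is a single job $x$ with final bracket $(l,h)$, then
$h\ge t$ is safe. Lemma~\ref{lem:probe} gives $F(t)\le F(h)\le l$, so $x$ accepts
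$F(t)$.
\end{proof}

\subsection{The recursive test}

Given $t$ from Lemma~\ref{lem:split}, put
\[
A=A(t),\qquad B=J\setminus A,\qquad A'=\{j\in A: j\text{ rejects }M(A)\}.
\]
To account for the work of $A$, we give each $j\in B$ the new release date
\[
r'_j=\max\{\,r_k+p(A_{\ge k}) : k\in J,\ k\le j\,\}.
\]
These dates are non-decreasing in $j$ and can be computed in linear time. If all
$r_j$ equal $s$, then all $r'_j$ equal $s+p(A)$. Let $M'$ be the makespan function of
$B$ with the new dates. For non-empty $X\subseteq B$ we have
\begin{equation}\label{eq:contract}
M(A\cup X)=\max\{M(A),M'(X)\}.
\end{equation}
To see this, consider the term of index $k$ in \eqref{eq:M} for $A\cup X$. If
$k>\max X$, it is at most $M(A)$. Otherwise it is at most $r'_j+p(X_{\ge j})$, where
$j=\min X_{\ge k}$. Conversely, for $j\in X$ and $k\le j$, the number
$r_k+p(A_{\ge k})+p(X_{\ge j})$ is at most the term of index $k$, and
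$M(A)\le M(A\cup X)$.

Algorithm \Test\ returns a sequence and reports success or failure. It succeeds on
the empty instance. Otherwise it works as follows.
\begin{enumerate}[noitemsep]
\item Compute $t$, $A$, $B$ and $A'$.
\item Call \Test\ on $B$ with release dates $r'_j$.
\item If this call succeeds and $M(A)<t$, call \Test\ on $A'$ with release dates
$r_j$, and report its outcome. Otherwise order $A'$ arbitrarily and report failure.
\item Return the sequence of $A'$, then $A\setminus A'$ in any order, then the
sequence of $B$.
\end{enumerate}

\begin{theorem}\label{th:test}
For any acceptance rule and any release dates, \Test\ either returns a sequence
satisfying all jobs or correctly reports that a blocking set exists. It is
deterministic and uses $O(n\log n)$ evaluations and $O(n\log^2 n)$ time. If all
release dates are equal, it takes $O(n\log n)$ time and always returns an exact
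sequence.
\end{theorem}

\begin{proof}
We use induction on $n$.

\emph{Size of the subproblems.} Lemma~\ref{lem:split}(i) gives $|B|\le 7n/8$. Suppose
that the call on $A'$ is made. The jobs of $B$ accept $t>M(A)$ and are satisfied in
their subproblem. By \eqref{eq:contract} they are also satisfied in the combined
sequence, for any order of $A$. By Lemma~\ref{lem:basic}(ii), every blocking set
therefore lies in $A$. If some $t'\ge t$ had $F(t')\ge t'$, then $A(t')$ would be
blocking, and we would get $M(A)\ge F(t')\ge t$, a contradiction. So $t$ is safe,
and Lemma~\ref{lem:split}(ii) gives $|A'|\le 7n/8$.

\emph{Correctness.} In case of success, the jobs of $B$ are satisfied as just shown,
those of $A'$ by induction, and those of $A\setminus A'$ because they accept $M(A)$.
Failure can arise in three ways.
\begin{itemize}[noitemsep]
\item The call on $B$ fails, so this subproblem has a blocking set $X$. Its jobs
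accept $t$ and reject $M'(X)$. Thus $M(A\cup X)\ge M'(X)>t$, and $A\cup X$ is
blocking.
\item The call on $B$ succeeds, but $M(A)\ge t$. Then $A$ is blocking.
\item The call on $A'$ fails. Then $A'$ contains a blocking set.
\end{itemize}
With equal release dates, the values $T_j$ in the subproblems coincide with those
in the combined sequence. In the first and third case, choose the blocking prefix of
the exact sequence given by induction. In all three cases we then obtain a blocking
prefix of the combined sequence that is followed only by satisfied jobs.

\emph{Running time.} The sets $A'$ and $B$ are disjoint, and the recursion has depth
$O(\log n)$. We sort once by length and once by release date, and pass the sorted
sublists down. Each depth then costs $O(n)$ evaluations and $O(n\log n)$ time, or
$O(n)$ time with equal release dates.
\end{proof}

For integer times, the midpoint in step (d) may be rounded down, so that all times
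remain integers. Such a step still shrinks the bracket to at most $2/3$ of its
width. The constants $8$ and $16$ above then become $9$ and $18$.

\section{Fair solutions}\label{sec:fair}

\subsection{Jobs with a common release date}\label{sec:common}

We write $(J,s)$ for the instance in which all jobs are released at time $s$. Let
$K(\lambda)$ be its core at level $\lambda$. This set grows with $\lambda$, from
$K(-\infty)=\emptyset$ to $K(+\infty)=J$. By Theorem~\ref{th:test} and
Lemma~\ref{lem:basic}(ii), one core can be computed in $O(n\log n)$ time.

We call a sequence \emph{universal} if it is exact at every level. A universal
sequence is fair. Indeed, at the level $\lambda$ equal to its minimum utility some
job is unsatisfied, so a blocking set exists and $u_F\le\lambda$.

We construct a universal sequence recursively. The longer half of the jobs yields
a grid of polynomially many times. We then cut the instance into pieces that are
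either trivial or are settled by placing a single long job, so that only short jobs
need further recursion. For $n\le1$ there is nothing to do, so let $n\ge2$.

\medskip\noindent\textbf{The grid.}
Let $L$ consist of the $\lceil n/2\rceil$ longest jobs, let $S=J\setminus L$, and let
$q=\min_{j\in L}p_j$. Note that $p(S)<nq$. Compute recursively a universal sequence
$\sigma$ for $(L,s)$. Let $c_1<\dots<c_{|L|}$ be its completion times, and put $c_0=s$
and $c_{|L|+1}=+\infty$. The \emph{grid} $g_0\le g_1\le\dots\le g_N$ lists the numbers
\[
\min\{c_a+bq,\ c_{a+1}\},\qquad 0\le a\le|L|,\quad 0\le b\le n,
\]
in lexicographic order of $(a,b)$. It has $O(n^2)$ points, contains
$c_0,\dots,c_{|L|}$, and ends after $s+p(J)$. We do not store it, since any $g_i$ can
be computed in constant time. We set $g_{-1}=-\infty$ and $g_{N+1}=+\infty$. The
values $u_j(g_0)\ge\dots\ge u_j(g_N)$ are the \emph{entries} of job $j$.

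\medskip\noindent\textbf{Layers.}
For $\alpha<\beta$, the \emph{layer} of $[\alpha,\beta)$ is the instance with job set
$X=K(\beta)\setminus K(\alpha)$ and release date $s+p(K(\alpha))$. At a level
$\lambda\ge\alpha$, a non-empty set $Y\subseteq X$ is blocking in the layer if and
only if $K(\alpha)\cup Y$ is blocking in $(J,s)$. Consequently,
\begin{equation}\label{eq:layer}
\text{for }\alpha\le\lambda\le\beta,\text{ the core of the layer is }
K(\lambda)\setminus K(\alpha).
\end{equation}
An entry of a job in $X$ is \emph{active} if it lies strictly between $\alpha$ and
$\beta$. The layer is \emph{stable} if it has no active entry.

\begin{lemma}\label{lem:layers}
In $O(n\log^2 n)$ time one can partition $[-\infty,+\infty)$ into intervals
$[\alpha,\beta)$ with stable layers, and compute these layers. Suppose that each
layer is given a sequence that is exact at all levels of its interval. Then their
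concatenation, in increasing order of the intervals, is universal.
\end{lemma}

\begin{proof}
Start with the whole interval, whose layer is $(J,s)$. Consider a layer with $x$
jobs that is not stable. The active entries of each job are consecutive, so binary
search gives their number and, if there are any, their median. Let $\mu$ be a
weighted median of these medians, the weights being the numbers of active entries.
At least a quarter of all active entries are at most $\mu$, and at least a quarter
are at least $\mu$.

Compute the core of the layer at level $\mu$. By \eqref{eq:layer}, this divides the
layer into the layers of $[\alpha,\mu)$ and $[\mu,\beta)$. Each has at most three
quarters of the active entries, and the division takes $O(x\log n)$ time. Initially
there are $O(n^3)$ entries, so the process has depth $O(\log n)$. Layers of equal
depth have disjoint job sets, which proves the time bound.

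Now fix $\lambda$ and let $[\alpha,\beta)$ be its interval. A later layer has an
empty core at the left endpoint $\alpha'>\lambda$ of its own interval, by
\eqref{eq:layer}. Its sequence therefore satisfies all its jobs at level $\alpha'$,
and hence at level $\lambda$. The earlier layers together form $K(\alpha)$. The
sequence of the layer of $[\alpha,\beta)$ begins with
$K(\lambda)\setminus K(\alpha)$, and its other jobs are satisfied. So the
concatenation consists of $K(\lambda)$ followed by satisfied jobs.
\end{proof}

\noindent\textbf{Classes.}
Fix a stable layer with interval $[\alpha,\beta)$ and job set $X$. Each of its jobs
accepts the same grid points at all levels of the interval. For $-1\le i\le N$, the
\emph{class} $X_i$ consists of the jobs of $X$ that accept $g_i$ and reject $g_{i+1}$.
Binary search and sorting give the non-empty classes in $O(|X|\log n)$ time. We
place them in increasing order of $i$, so that $X_i$ ends at time
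\[
e_i=s+p(Z_i),\qquad\text{where }Z_i=K(\alpha)\cup X_{-1}\cup\dots\cup X_i .
\]

It suffices to find, for each instance $(X_i,\,e_i-p(X_i))$, a sequence that is exact
throughout $[\alpha,\beta)$. Indeed, suppose that at some level the last unsatisfied
job of the layer lies in $X_i$. It completes after $g_i$, and all jobs of earlier
classes reject $g_i$. So the blocking prefix of $X_i$, together with the earlier
classes, is a blocking prefix of the layer.

If $e_i\le g_i$, all jobs of $X_i$ are satisfied in every sequence. If
$e_i\ge g_{i+1}$, the whole class is blocking. In both cases any sequence is exact.
The next lemma shows that, in the remaining case, the class ends shortly after
$g_i$.

\begin{lemma}\label{lem:anchor}
If $g_i<e_i<g_{i+1}$, then $e_i-q<g_i$.
\end{lemma}

\begin{proof}
We work at level $\alpha$. All jobs of $Z_i$ reject $g_{i+1}$; for the jobs of
$K(\alpha)$ this holds because they reject $s+p(K(\alpha))\le e_i$. Let $a$ be the
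last position of $\sigma$ occupied by a job of $Z_i$, with $a=0$ if there is none.
Then
\[
e_i\le c_a+p(S)<c_a+nq .
\]

We claim that $c_a\le e_i$. This is clear for $a=0$. Otherwise let $j$ be the job in
position $a$. If $j$ accepts $c_a$, then $c_a<g_{i+1}$. As $c_a$ is a grid point, we get
$c_a\le g_i<e_i$. If $j$ rejects $c_a$, then by exactness the first $a$ jobs of
$\sigma$ lie in a blocking set of $(L,s)$. This set is also blocking in $(J,s)$, so it
is contained in $K(\alpha)\subseteq Z_i$. Again $c_a\le e_i$.

Let $a'\ge a$ be the largest index with $c_{a'}\le e_i$. Then
$e_i<\min\{c_{a'}+nq,\ c_{a'+1}\}$. So the largest number $c_{a'}+bq\le e_i$ with
integer $b$ is a grid point. It exceeds $e_i-q$, and it is at most $g_i$ because it is
less than $g_{i+1}$.
\end{proof}

\noindent\textbf{Sequencing a class.}
Assume $g_i<e_i<g_{i+1}$. Compute recursively a universal sequence
$\rho=\langle\rho_1,\dots,\rho_z\rangle$ for the short jobs $X_i\cap S$, released at
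$t_0=e_i-p(X_i\cap S)$. Let $t_y$ be the completion time of $\rho_y$, so that
$t_z=e_i$. If the set $W=X_i\cap L$ is empty, we use $\rho$. Otherwise define, for
$0\le k\le z$,
\[
\nu_k=\min_{y>k}u_{\rho_y}(t_y),\qquad \gamma_k=\max_{j\in W}u_j(t_k),
\]
where $\nu_z=+\infty$, and let $v=\max_k\min\{\nu_k,\gamma_k\}$. The values $\nu_k$ are
non-decreasing and the values $\gamma_k$ are non-increasing. Hence $v$ is attained at
the first index with $\nu_k\ge\gamma_k$ or at its predecessor, and binary search finds
it in $O(|X_i|\log n)$ time.

Let $k$ be the smallest index with $\nu_k\ge v$. It does not exceed any index
attaining $v$, so $\gamma_k\ge v$. Choose $j^*\in W$ with $u_{j^*}(t_k)=\gamma_k$ and
use the sequence
\begin{equation}\label{eq:insert}
\langle\, W\setminus\{j^*\}\text{ in any order},\ \rho_1,\dots,\rho_k,\ j^*,\
\rho_{k+1},\dots,\rho_z\,\rangle .
\end{equation}

\begin{lemma}\label{lem:insert}
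Sequence \eqref{eq:insert} is exact for $(X_i,\,e_i-p(X_i))$ at every level
$\lambda\in[\alpha,\beta)$.
\end{lemma}

\begin{proof}
Job $j^*$ completes at $t_k$, and each later job $\rho_y$ completes at $t_y$. All
these jobs have utility at least $v$. The jobs before $j^*$ complete by
$t_k-p_{j^*}\le e_i-q$. This is less than $g_i$ by Lemma~\ref{lem:anchor}, so they
are satisfied. Thus all jobs are satisfied if $\lambda<v$.

Let $\lambda\ge v$, and let $y$ be the position of the last unsatisfied job of
$\rho$, with $y=0$ if there is none. Then $\nu_y>\lambda\ge v$. This implies $y\ge k$,
and also $\gamma_y\le v\le\lambda$ by the definition of $v$. So all jobs of $W$ reject
$t_y$. Since $\rho$ is exact, $\rho_1,\dots,\rho_y$ reject $t_y$ too. As $y\ge k$, the
set $W\cup\{\rho_1,\dots,\rho_y\}$ is a prefix of \eqref{eq:insert} ending at time
$t_y$. It is blocking, and all later jobs are satisfied.
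\end{proof}

Putting the pieces together, we arrive at the improvement of the quadratic bound.

\begin{theorem}\label{th:main}
For arbitrary non-increasing utility functions, $1|u_j|u_{\min}$ can be solved by a
deterministic algorithm in $O(n\log^3 n)$ time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:layers}--\ref{lem:insert}, the construction returns a universal
sequence, which is fair. Apart from recursive calls, it takes $O(n\log^2 n)$ time.
One recursive call is made on $L$, and the others on pairwise disjoint subsets of
$S$. Each call has at most $\lceil n/2\rceil$ jobs, and together they have at most
$n$. The recursion therefore has depth $O(\log n)$, and each depth costs
$O(n\log^2 n)$ time.
\end{proof}

\subsection{Release dates with preemption}\label{sec:release}

Now let the release dates be arbitrary. For $k\in J$, let $v_k$ be the fair value
of the instance $(J_{\ge k},r_k)$, in which jobs $k,\dots,n$ are all released at $r_k$.
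For non-empty $Q\subseteq J$, let $I_Q$ be the preemptive instance on the jobs
$j\ge\min Q$ in which $j$ is released at $\max\{r_k: k\in Q,\ k\le j\}$. Thus $I_J$ is
the given instance.

\begin{lemma}\label{lem:forms}
The fair value of $I_Q$ is $\min_{k\in Q}v_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:M}, the makespan function of $I_Q$ is
\[
M_Q(X)=\max\{\,r_k+p(X_{\ge k}) : k\in Q,\ k\le\max X\,\},
\]
since the term of an index outside $Q$ is at most that of the preceding index in
$Q$. Fix a level $\lambda$. If $X$ is blocking in $I_Q$ and $k$ attains this maximum,
then $X_{\ge k}$ is blocking in $(J_{\ge k},r_k)$. Conversely, if $k\in Q$ and $X$ is
blocking in $(J_{\ge k},r_k)$, then $M_Q(X)\ge r_k+p(X)$, so $X$ is blocking in $I_Q$.
By Lemma~\ref{lem:basic}(iii), the fair value of $I_Q$ exceeds $\lambda$ exactly when
$v_k>\lambda$ for all $k\in Q$.
\end{proof}

We cannot afford to compute all the $v_k$. However, \Test\ handles arbitrary release
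dates, so one call on $I_Q$ with the rule $u_j(t)\ge v$ decides whether $v_k\ge v$ for
all $k\in Q$ at once. This gives the following algorithm.
\begin{enumerate}[noitemsep]
\item Draw a uniformly random permutation $k_1,\dots,k_n$ of $J$. Compute
$v:=v_{k_1}$ by Theorem~\ref{th:main}.
\item Run \Test\ on $I_J$ with the rule $u_j(t)\ge v$. If it succeeds, return the
priority schedule of its sequence.
\item Otherwise, find by binary search the smallest $i$ such that \Test\ fails on
$I_{\{k_1,\dots,k_i\}}$ with this rule. Compute $v:=v_{k_i}$ by Theorem~\ref{th:main},
and go to Step~2.
\end{enumerate}

\begin{theorem}\label{th:release}
For arbitrary non-increasing utility functions, $1|r_j,\pmtn,u_j|u_{\min}$ can be
solved by a randomized algorithm that always returns a fair schedule and takes
$O(n\log^4 n)$ expected time on every instance.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:forms}, we always have $v\ge u_F$. The returned schedule has
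minimum utility at least $v$, so it is fair. By the same lemma, the algorithm
computes $v_{k_i}$ exactly when this value is strictly smaller than all earlier
values in the permutation. This has probability at most $1/i$. The expected number
of computed values is therefore $O(\log n)$. Each costs $O(n\log^3 n)$ time for
Theorem~\ref{th:main}, plus $O(\log n)$ calls of \Test\ at $O(n\log^2 n)$ each.
\end{proof}

\subsection{Identical processing times without preemption}

If $p_j=p$ for all $j$, every completion time in a semi-active schedule has the form
$r_j+kp$ with $1\le k\le n$. A grid of polynomial size is thus known in advance, and
standard tools suffice. We use the result of \citet{garey}: for $n$ jobs of equal
length with arbitrary release dates and deadlines, a feasible non-preemptive
single-machine schedule can be found, or shown not to exist, in $O(n\log n)$ time.
The short proof of the next statement is in the Appendix.

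\begin{theorem}\label{th:equal}
If rounding down takes unit time, then $1|p_j=p,r_j,u_j|u_{\min}$ with
non-increasing utilities can be solved deterministically in $O(n\log^2 n)$ time.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

Two simple arguments, given in the Appendix, complement our algorithms. The first
shows that the number of evaluations in Theorem~\ref{th:test} has optimal order.
The second explains why we could not keep the sequence of \gre.

\begin{observation}\label{obs:lower}
Consider unit jobs released at time $0$, and algorithms, possibly randomized, that
never err and access the utilities only by evaluations.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Finding a fair schedule, or a schedule reaching a given attainable target,
takes at least $\log_2(n!)$ expected evaluations on some instance.
\item Finding the sequence of \gre\ takes at least $n(n-1)/2$ evaluations on some
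instance.
\end{enumerate}
\end{observation}

\section{Conclusions}

We have shown that a max-min fair schedule of independent jobs on one machine can
be found in near-linear time from utility evaluations alone. With randomization,
this remains true for release dates with preemption. In terms of costs,
$1||f_{\max}$ is solvable in $O(n\log^3 n)$ time and $1|r_j,\pmtn|f_{\max}$ in
$O(n\log^4 n)$ expected time, for all non-decreasing cost functions.

Our bounds on the number of evaluations are tight for a given target, but not for
the optimization problems. We do not know whether $O(n\log n)$ evaluations suffice
there. It would also be interesting to remove the randomization from
Theorem~\ref{th:release}, and to obtain similar bounds when a limited number of
jobs may be discarded.

\begin{thebibliography}{99}\small

\bibitem[Baker et~al.(1983)]{baker}
Baker, K.~R., Lawler, E.~L., Lenstra, J.~K., and Rinnooy Kan, A.~H.~G. (1983).
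Preemptive scheduling of a single machine to minimize maximum cost subject to
release dates and precedence constraints. \emph{Operations Research}, 31:381--386.

\bibitem[Boyer and Moore(1991)]{boyer}
Boyer, R.~S. and Moore, J~S. (1991). MJRTY: A fast majority vote algorithm. In
\emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}, pages 105--117.
Kluwer.

\bibitem[Chan(1999)]{chan}
Chan, T.~M. (1999). Geometric applications of a randomized optimization technique.
\emph{Discrete \& Computational Geometry}, 22:547--567.

\bibitem[Fields and Frederickson(1990)]{fields}
Fields, M.~C. and Frederickson, G.~N. (1990). A faster algorithm for the maximum
weighted tardiness problem. \emph{Information Processing Letters}, 36:39--44.

\bibitem[Frederickson and Johnson(1982)]{frederickson}
Frederickson, G.~N. and Johnson, D.~B. (1982). The complexity of selection and
ranking in $X+Y$ and matrices with sorted columns. \emph{Journal of Computer and
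System Sciences}, 24:197--208.

\bibitem[Gao et~al.(1993)]{gao}
Gao, F., Guibas, L.~J., Kirkpatrick, D.~G., Laaser, W.~T., and Saxe, J. (1993).
Finding extrema with unary predicates. \emph{Algorithmica}, 9:591--600.

\bibitem[Garey et~al.(1981)]{garey}
Garey, M.~R., Johnson, D.~S., Simons, B.~B., and Tarjan, R.~E. (1981). Scheduling
unit-time tasks with arbitrary release times and deadlines. \emph{SIAM Journal on
Computing}, 10:256--269.

\bibitem[Hochbaum and Shamir(1989)]{hochbaum}
Hochbaum, D.~S. and Shamir, R. (1989). An $O(n\log^2 n)$ algorithm for the maximum
weighted tardiness problem. \emph{Information Processing Letters}, 31:215--219.

\bibitem[Johnson and Mizoguchi(1978)]{johnson}
Johnson, D.~B. and Mizoguchi, T. (1978). Selecting the $K$th element in $X+Y$ and
$X_1+X_2+\dots+X_m$. \emph{SIAM Journal on Computing}, 7:147--153.

\bibitem[Lawler(1973)]{lawler}
Lawler, E.~L. (1973). Optimal sequencing of a single machine subject to precedence
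constraints. \emph{Management Science}, 19:544--546.

\bibitem[Lenstra and Shmoys(2020)]{elements}
Lenstra, J.~K. and Shmoys, D.~B. (2020). \emph{Elements of Scheduling}.
arXiv:2001.06005.

\bibitem[Megiddo(1983)]{megiddo}
Megiddo, N. (1983). Applying parallel computation algorithms in the design of serial
algorithms. \emph{Journal of the ACM}, 30:852--865.

\bibitem[Nicosia et~al.(2026)]{npp}
Nicosia, G., Pacifici, A., and Pferschy, U. (2026). Scheduling with time-dependent
utilities: Fairness and efficiency. arXiv:2603.28800.

\bibitem[Radzik(1992)]{radzik}
Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In
\emph{Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science},
pages 659--669.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:basic}}

(i) Let $X$ be the prefix ending with $j$. The priority schedule works on $X$
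whenever a job of $X$ is released and unfinished. Consider the last maximal
interval in which it works on $X$. This interval starts at the release date $r_k$ of
some $k\in X$; take the smallest such $k$. All jobs of $X$ released before $r_k$ are
finished by then, so only jobs of $X_{\ge k}$ run in the interval. Hence it ends by
$r_k+p(X_{\ge k})\le M(X)=T_j$.

(ii) If $j$ is the last job of a blocking set $X$, then $T_j\ge M(X)$, so $j$ rejects
$T_j$. In an exact sequence, every blocking set therefore lies in the prefix given
by the definition of exactness. If this prefix is non-empty, it is itself blocking,
so it is the core and its last job is unsatisfied.

(iii) In every preemptive schedule, some job of a non-empty set $X$ completes at or
after $M(X)$. So a blocking set rules out the required schedule. If there is no
blocking set, every non-empty $X$ contains a job accepting $M(X)$. Starting from
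$X=J$, we repeatedly place such a job last and remove it from $X$. This gives a
sequence satisfying all jobs, and by (i) such a sequence yields the required
schedule. \qed

\subsection*{Proof of Theorem~\ref{th:equal}}

Let $m_1<\dots<m_z$ be the distinct values of $\lfloor r_j/p\rfloor$, and put
$m_{z+1}=+\infty$. Let $\theta_1\le\dots\le\theta_n$ be the remainders
$r_j-p\lfloor r_j/p\rfloor$. As a grid, take the numbers
\[
\min\{(m_a+b)p+\theta_i,\ m_{a+1}p\},\qquad
1\le a\le z,\quad 0\le b\le n,\quad 1\le i\le n,
\]
in lexicographic order of $(a,b,i)$. This list is non-decreasing, has $O(n^3)$ points
and can be accessed in constant time. It contains every $r_j+kp$ with $1\le k\le n$,
as one sees by taking the largest $a$ with $m_a\le\lfloor r_j/p\rfloor+k$. Define
entries as in Section~\ref{sec:common}.

To decide whether $u_F>\lambda$, give each job as its deadline the last grid point
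it accepts at level $\lambda$, and apply the algorithm of \citet{garey}. If some job
accepts no grid point, the answer is no. This test takes $O(n\log n)$ time. It is
correct because some fair schedule is semi-active.

Maintain $\alpha<u_F\le\beta$, starting with $\alpha=-\infty$ and $\beta=+\infty$.
While some entry lies strictly between them, choose $\mu$ as in the proof of
Lemma~\ref{lem:layers}, test whether $u_F>\mu$, and replace $\alpha$ or $\beta$ by
$\mu$ accordingly. Each round takes $O(n\log n)$ time and removes at least a quarter
of these entries, so there are $O(\log n)$ rounds. Finally, run the test at level
$\alpha$. The utility of each job at its deadline is an entry larger than $\alpha$,
and hence at least $\beta\ge u_F$. So the resulting schedule is fair. \qed

\subsection*{Proof of Observation~\ref{obs:lower}}

(i) For a permutation $d$ of $1,\dots,n$, let $u_j(t)=1$ if $t\le d_j$, and $u_j(t)=0$
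otherwise. The only schedule with minimum utility $1$ has $C_j=d_j$ for all $j$. For
fixed random choices, the algorithm is thus a binary decision tree that sends the
$n!$ instances to distinct leaves. Their average depth is at least $\log_2(n!)$.
Averaging over the random choices proves the claim.

(ii) For $0<t\le n$ let $u_j(t)=3(n-\lceil t\rceil)+x_{j,\lceil t\rceil}$, with
$x_{j,k}\in\{0,1,2\}$. Let $u_j(t)=3n$ for $t\le0$ and $u_j(t)=0$ for $t>n$. These
functions are non-increasing, and an evaluation reveals at most one $x_{j,k}$. If
$x_{j,j}=1$ for all $j$ and all other values are $0$, then \gre\ returns
$\langle1,\dots,n\rangle$. If a single $x_{j,k}$ with $j<k$ is changed to $2$, it puts
job $j$ in position $k$ instead. So on the first instance all $n(n-1)/2$ of these
values must be read. \qed

\end{document}
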